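\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{Spatial Preferences under Every Norm,\\ and Strict Preferences in Fewer Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

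\begin{abstract}
Spatial models explain rankings by placing $n$ \emph{voters} and $m$ \emph{alternatives} in a normed space, so that every voter prefers nearer alternatives to farther ones. Zeitlin and Coupette showed that $\min\{n,m-1\}$ dimensions always suffice under the $p$-norms, and they conjectured the same for all norms. We prove their conjecture, allowing ties. We then lower the bound for \emph{strict} rankings. For every fixed finite $p\ge1$ that is not an even integer, and in particular under the Manhattan norm, $(\frac12+o(1))m$ dimensions suffice for any number of voters. For these $p$, the term $n$ also drops by a constant factor if $n$ is large and $m$ is polynomial in $n$. For odd $p$, our bounds are asymptotically optimal when $n$ and $m$ grow and one of them dominates the other. For fixed even $p\ge4$, the dimension needed for all strict rankings of $m$ alternatives is $m-\Theta(m/\log m)$. Finally, a typical norm on $\RR^3$, in the sense of Baire, accommodates every strict profile.
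\end{abstract}

\section{Introduction}

Elections, recommender systems, and models trained on human feedback all receive their input as rankings, and their analysis often begins by turning those rankings into geometry. In the \emph{spatial model} \cite{EH}, voters and alternatives become points, and a voter's ranking lists the alternatives by increasing distance. Whoever uses this model must choose a norm and a dimension. We study how the first choice affects the second.

\medskip\noindent\textbf{Motivation and Related Work.}\quad
Any $n$ rankings of $m$ alternatives can be represented in $\min\{n,m-1\}$ dimensions under the Euclidean norm, as shown by Bogomolnaia and Laslier \cite{BL}, and under the Manhattan norm, as shown by Chen et al.\ \cite{Chen}. Lassota, Vetta, and von Stengel \cite{LVS} gave constructions in $\min\{n,m\}$ dimensions for $p$-norms with $p>1$. The main theorem of Zeitlin and Coupette \cite{ZC} gives the bound $\min\{n,m-1\}$ for all $1\le p\le\infty$. They also treat two voters under arbitrary norms on $\RR^2$, and they conjecture that their bound holds for every norm in every dimension.

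A second question raised in \cite{ZC} is whether the bound is tight for strict rankings. Under the Euclidean norm there is little room, since the $m$ cyclic shifts of one ranking already need $m-1$ dimensions \cite{BL}; see also \cite{TPV}. In small examples, the Manhattan norm is known to produce more rankings than the Euclidean norm \cite{Skala,EST}. However, we know of no earlier result that lowers the general bound for any $p$-norm.

\medskip\noindent\textbf{Formal Setting and Intuition.}\quad
We write $[k]=\{1,\dots,k\}$, and $\log$ is the natural logarithm. A \emph{preference profile} assigns to each voter $i\in[n]$ a complete weak order $\succsim_i$ on the alternatives $a_1,\dots,a_m$, where $m\ge2$. Different voters may have the same order. The profile is \emph{strict} if no voter has a tie. Let $\rk_ij\in\{0,\dots,m-1\}$ count the alternatives that voter $i$ strictly prefers to $a_j$. The $n\times m$ matrix $(\rk_ij)$ is the \emph{rank matrix}.

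\begin{defn}[Rank embeddability \cite{ZC}]
A profile \emph{rank-embeds} into $(\RR^d,\|\cdot\|)$ if there are points $\vv_1,\dots,\vv_n,\va_1,\dots,\va_m\in\RR^d$ such that, for all $i,j,k$,
\[
a_j\succsim_i a_k\iff\|\vv_i-\va_j\|\le\|\vv_i-\va_k\|.
\]
\end{defn}

\begin{defn}[Required dimension]
Let $D_p(n,m)$ be the least $d$ such that every \emph{strict} profile with $n$ voters and $m$ alternatives rank-embeds into $(\RR^d,\|\cdot\|_p)$, and let $D_p(m)=\max_nD_p(n,m)$.
\end{defn}

Thus $D_p(m)$ is the least dimension in which all $m!$ rankings can occur together, and $D_2(m)=m-1$. Throughout, we abbreviate
\[
\mu=\min\{n,m\},\qquad \lambda=\frac{\log m}{\log m+\log\mu}\in[\tfrac12,1].
\]
Note that $\lambda=\frac12$ whenever $n\ge m$.

Intuitively, the known constructions spend one coordinate on each number that they prescribe. A point also carries discrete information, namely the order of its coordinates. With $d$ coordinates, this amounts to about $\log_2d$ bits per coordinate, which is roughly the size of one rank. Under suitable norms, one coordinate can therefore serve two alternatives.

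\medskip\noindent\textbf{Main Contributions and Techniques.}\quad
In Section~\ref{sec:all}, we prove the conjecture of \cite{ZC}, with ties allowed (Theorem~\ref{thm:all}). The argument is short: we linearize the norm at well-chosen points of its unit sphere and apply Brouwer's fixed point theorem. Brass \cite{Brass} and Dekster \cite{Dekster} used Brouwer's theorem in a related way to prescribe distances in nearly Euclidean spaces.

Section~\ref{sec:p} contains most of the work. For fixed finite $p$ that is not an even integer, we prove
\[
D_p(n,m)\le(\lambda+o(1))\min\{n,m\}\qquad\text{as }\min\{n,m\}\to\infty,
\]
and we obtain a smaller, explicit saving for every finite $p\ne2$ (Theorem~\ref{thm:upper}). We complement these results with lower bounds for integer $p$ and $p=\infty$ (Theorem~\ref{thm:lower}). Together they give the following picture for fixed $p$ and $m\to\infty$.
\begin{center}
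\begin{tabular}{ll}
\hline
Norm & $D_p(m)$\\
\hline
$p=1,3,5,\dots$ & $(\frac12+o(1))m$\\
$p$ finite and not an integer & at most $(\frac12+o(1))m$\\
$p=2$ (known \cite{BL}) & $m-1$\\
$p=4,6,8,\dots$ & $m-\Theta(m/\log m)$\\
$p=\infty$ & between $m-O(m/\log m)$ and $m-1$\\
\hline
\end{tabular}
\end{center}
A logarithmic gain per coordinate is known in other geometric settings, such as the VC dimension of boxes on a torus \cite{GLM}. Our task is to use this discrete gain and the continuous freedom of the same coordinates simultaneously. One step adapts subtractive dithering from signal processing \cite{Roberts}. The lower bounds use the standard method of counting sign patterns \cite{Warren}, which was applied to orders of Euclidean distances in \cite{BiluLinial,MMRR}.

In Section~\ref{sec:three}, we show that no growing lower bound can hold for all norms: every strict profile rank-embeds into $\RR^3$ under a typical norm (Theorem~\ref{thm:three}).

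\section{Rank-Preserving Embeddings under Arbitrary Norms}\label{sec:all}

This section establishes Conjecture~1 of \cite{ZC}.

\begin{thm}[Rank embeddability under arbitrary norms]\label{thm:all}
Let $\|\cdot\|$ be any norm on $\RR^d$. If $d\ge\min\{n,m-1\}$, then every profile with $n$ voters and $m$ alternatives, with or without ties, rank-embeds into $(\RR^d,\|\cdot\|)$.
\end{thm}

We treat $d\ge n$ in Proposition~\ref{prop:n} and $d\ge m-1$ in Proposition~\ref{prop:m}. Both rely on the next two lemmas, the second of which is a standard fact.

\begin{lemma}[Independent gradients]\label{lem:grad}
Every norm on $\RR^d$ has unit vectors $\vu_0,\dots,\vu_d$ at which it is differentiable, with gradients $\vg_0,\dots,\vg_d$ that are affinely independent. They can be labeled so that $\vg_1,\dots,\vg_d$ are linearly independent.
\end{lemma}

\begin{proof}
By Rademacher's theorem and homogeneity, the unit vectors at which the norm is differentiable form a dense subset $U=-U$ of the unit sphere. The gradient $\vg(\vu)$ at $\vu\in U$ satisfies
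\[
\vg(-\vu)=-\vg(\vu),\qquad\langle\vg(\vu),\vu\rangle=1,\qquad|\langle\vg(\vu),\vx\rangle|\le\|\vx\|\quad\text{for all }\vx.
\]
Given a unit vector $\vw$, choose $\vu\in U$ with $\|\vu-\vw\|<1$. Then $\langle\vg(\vu),\vw\rangle>0>\langle\vg(-\vu),\vw\rangle$. Hence no nonzero linear functional is constant on the gradients, so their affine hull is $\RR^d$. Select $d+1$ affinely independent gradients. These span $\RR^d$ linearly, so some $d$ of them form a basis.
\end{proof}

\begin{lemma}[Local surjectivity]\label{lem:open}
Let $F\colon\RR^d\to\RR^d$ be continuous with $F(0)=0$, and suppose that $F$ has an invertible derivative $L$ at $0$. Then the image of $F$ contains a neighborhood of $0$.
\end{lemma}

\begin{proof}
Choose $\rho>0$ such that $\|\vx-L^{-1}F(\vx)\|_2\le\rho/2$ whenever $\|\vx\|_2\le\rho$. If $\|L^{-1}\vy\|_2\le\rho/2$, then $\vx\mapsto\vx-L^{-1}F(\vx)+L^{-1}\vy$ maps the closed ball of radius $\rho$ into itself. By Brouwer's theorem it has a fixed point, and this point solves $F(\vx)=\vy$.
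\end{proof}

\subsection{Dimensionality Depending on the Number of Voters}

\begin{prop}[Dimensionality depending on $n$]\label{prop:n}
If $d\ge n$, every profile with $n$ voters rank-embeds into $\RR^d$ under any norm.
\end{prop}

\begin{proof}
Put $\vv_i=-\vu_i$ for $i\in[n]$, and consider $F(\vx)=(\|\vx+\vu_i\|-1)_{i\in[d]}$. The derivative of $F$ at $0$ has rows $\vg_1,\dots,\vg_d$, so Lemma~\ref{lem:open} applies. For small enough $\eta>0$, we can thus choose $\va_j$ with $F(\va_j)=\eta\,(\rk_1j,\dots,\rk_nj,0,\dots,0)$ for every $j\in[m]$. This gives $\|\vv_i-\va_j\|=1+\eta\,\rk_ij$.
\end{proof}

\subsection{Dimensionality Depending on the Number of Alternatives}

\begin{prop}[Dimensionality depending on $m$]\label{prop:m}
If $d\ge m-1$, every profile with $m$ alternatives rank-embeds into $\RR^d$ under any norm.
\end{prop}

\begin{proof}
Put $\va_j=-\vu_j$ for $j<m$ and $\va_m=-\vu_0$, and consider $F(\vx)=(\|\vx+\vu_j\|-\|\vx+\vu_0\|)_{j\in[d]}$. The derivative of $F$ at $0$ has the linearly independent rows $\vg_j-\vg_0$. By Lemma~\ref{lem:open}, for small enough $\eta>0$, we can choose each $\vv_i$ such that the $j$th coordinate of $F(\vv_i)$ is $\eta(\rk_ij-\rk_im)$ for all $j<m$. Then $\|\vv_i-\va_j\|-\eta\,\rk_ij$ does not depend on $j\in[m]$.
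\end{proof}

The two propositions together prove Theorem~\ref{thm:all}. We note that the construction for the bound $m-1$ in \cite{ZC} lives in a hyperplane of $(\RR^m,\|\cdot\|_p)$, which need not be isometric to $(\RR^{m-1},\|\cdot\|_p)$. Proposition~\ref{prop:m} works in the latter space directly.

\section{Rank-Preserving Embeddings in Fewer Dimensions under $p$-Norms}\label{sec:p}

We now restrict to strict profiles and lower the dimension.

\begin{thm}[Fewer dimensions under $p$-norms]\label{thm:upper}
Let $1\le p<\infty$.
\begin{enumerate}
\item[(i)] If $p\ne2$, then for all $n$ and $m$,
\[
D_p(n,m)\le\mu+1-\left\lfloor\frac{\mu}{2\lceil\log_2m\rceil+1}\right\rfloor.
\]
\item[(ii)] If $p$ is not an even integer, then for every $\varepsilon>0$ there is $\mu_0=\mu_0(p,\varepsilon)$ such that
\[
D_p(n,m)\le(\lambda+\varepsilon)\mu\qquad\text{whenever }\mu\ge\mu_0.
\]
\end{enumerate}
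\end{thm}

We first translate the problem into one about approximating matrices (Section~\ref{sec:cost}). Part~(i) then comes from swapping two coordinates (Section~\ref{sec:swap}), and part~(ii) from permuting many (Section~\ref{sec:perm}). Lower bounds follow in Section~\ref{sec:lower}.

\subsection{Dimensionality as the Cost of a Matrix}\label{sec:cost}

Fix $1\le p<\infty$. For $u\ne0$, let $\phi(u)=\operatorname{sign}(u)|u|^{p-1}$, so that $|u|^p$ has derivative $p\,\phi(u)$. We write $|M|$ for the largest absolute value of an entry of a matrix $M$, and $x^{(k)}$ for the $k$th coordinate of a vector $\vx$. The following notion is an analogue of border rank.

\begin{defn}[Cost]
The \emph{cost} of a real matrix $M$ is the least $d\ge0$ such that $M$ is a limit of matrices with entries
\[
\|\vx_i-\vy_j\|_p^p+\alpha_i+\beta_j,\qquad\text{where }\vx_i,\vy_j\in\RR^d\text{ and }\alpha_i,\beta_j\in\RR.
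\]
\end{defn}

\begin{lemma}[Rules for the cost]\label{lem:rules}\leavevmode
\begin{enumerate}
\item[(a)] The cost is subadditive. It is unchanged by transposition, positive scaling, and adding constants to rows or columns. A limit of matrices of cost at most $d$ has cost at most $d$.
\item[(b)] The matrix $(x_iy_j)$ has cost at most $1$ if $p>1$. The same holds for $p=1$ if one of the two factors takes only the values $0$ and $1$. In particular, a matrix with one nonzero column has cost at most $1$.
\item[(c)] Deleting columns does not increase the cost. Inserting any number of zero columns increases it by at most $1$.
\item[(d)] Let $\vx_i,\vy_j\in\RR^d$ be such that $\|\vx_i-\vy_j\|_p$ depends only on $j$ and no coordinate of any $\vx_i-\vy_j$ is zero. For arbitrary $\dot\vx_i,\dot\vy_j\in\RR^d$, the matrix with entries
\[
\sum_{k=1}^d\phi\bigl(x_i^{(k)}-y_j^{(k)}\bigr)\bigl(\dot x_i^{(k)}+\dot y_j^{(k)}\bigr)
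\]
has cost at most $d$.
\item[(e)] If $R$ is the rank matrix of a strict profile and $|M-R|<\frac12$, then the profile rank-embeds into $(\RR^{\cost(M)+1},\|\cdot\|_p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For subadditivity, concatenate coordinates. For scaling by $c>0$, multiply all points by $c^{1/p}$. The other claims are immediate.

(b) For $p>1$, Taylor expansion shows that $|1+\eta x_i+\eta y_j|^p$ equals $p(p-1)\eta^2x_iy_j+o(\eta^2)$ up to row and column constants. Rescale and let $\eta\to0$. For $p=1$, we may assume that $x_i\in\{0,1\}$. If $L>\max_j|y_j|$, then $|L(2x_i-1)+y_j/2|=L+x_iy_j-y_j/2$.

(c) Deletion is clear. For insertion, fill all new columns with copies of one old column, which preserves the cost. Then cancel these copies by adding one matrix from (b).

(d) This matrix is the limit, as $\eta\searrow0$, of
\[
\frac{\|(\vx_i+\eta\dot\vx_i)-(\vy_j-\eta\dot\vy_j)\|_p^p-\|\vx_i-\vy_j\|_p^p}{p\eta},
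\]
in which the subtracted term is a column constant.

(e) In dimension $\cost(M)$, choose points and constants such that $\|\vx_i-\vy_j\|_p^p+\alpha_i+\beta_j$ differs from $\rk_ij$ by less than $\frac12$ for all $i,j$. We may assume that all $\beta_j\ge0$. Put $\vv_i=(\vx_i,0)$ and $\va_j=(\vy_j,\beta_j^{1/p})$. Since the ranks given by one voter are distinct integers, the distances are ordered correctly.
\end{proof}

As the cost is invariant under transposition, we can work with either $R$ or $R^{\mathsf T}$. We always take one that has $\mu$ columns.

\subsection{Saving Dimensions by Swapping Coordinates}\label{sec:swap}

Unless $p=2$, two coordinates can carry two real numbers and one additional bit.

\begin{lemma}[Swap embedding]\label{lem:swap}
Let $p\ne2$. Suppose that $M$ has two arbitrary columns $j_1,j_2$ and that its other entries are $M(i,j)=b_iz_j$, with $b_i\in\{0,1\}$ and $z_j\in\RR$. Then $\cost(M)\le2$.
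\end{lemma}

\begin{proof}
Let $e_i,f_i$ be real numbers to be chosen. If $b_i=1$, put $\vx_i=(1,-1)$ and $\dot\vx_i=(e_i,f_i)$. If $b_i=0$, put $\vx_i=(-1,1)$ and $\dot\vx_i=(f_i,e_i)$. Put $\vy_{j_1}=(2,2)$, $\vy_{j_2}=(-2,-2)$, and $\dot\vy_{j_1}=\dot\vy_{j_2}=0$. For the other columns, put $\vy_j=0$ and $\dot\vy_j=(z_j/2,0)$.

Write $\kappa=3^{p-1}$. Lemma~\ref{lem:rules}(d) yields a matrix of cost at most $2$ whose entries in row $i$ and columns $j_1$, $j_2$, and $j\notin\{j_1,j_2\}$ are
\[
-e_i-\kappa f_i,\qquad\kappa e_i+f_i,\qquad e_i-f_i+(2b_i-1)z_j/2.
\]
Subtract $e_i-f_i$ from row $i$, and add $z_j/2$ to each column $j\notin\{j_1,j_2\}$. The entries become
\[
-2e_i-(\kappa-1)f_i,\qquad(\kappa-1)e_i+2f_i,\qquad b_iz_j.
\]
The first two are linear forms in $(e_i,f_i)$ with determinant $(\kappa-3)(\kappa+1)$. This is nonzero because $p\ne2$, so we can choose $e_i,f_i$ to match $M(i,j_1)$ and $M(i,j_2)$.
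\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Let $M\in\{R,R^{\mathsf T}\}$ have $\mu$ columns, and let $\ell=\lceil\log_2m\rceil$. Form $\lfloor\mu/(2\ell+1)\rfloor$ disjoint groups of $2\ell+1$ columns. In a group $j_0,\dots,j_{2\ell}$, write $M(i,j_0)=\sum_{k=1}^\ell2^{k-1}b_{ik}$ in binary. For $k\in[\ell]$, consider the matrix that agrees with $M$ in columns $j_{2k-1}$ and $j_{2k}$, has entries $2^{k-1}b_{ik}$ in column $j_0$, and is zero elsewhere. It has cost at most $2$ by Lemma~\ref{lem:swap}. These $\ell$ matrices add up to the part of $M$ in the group, which therefore costs at most $2\ell$. Each ungrouped column costs at most $1$. Hence $\cost(M)\le\mu-\lfloor\mu/(2\ell+1)\rfloor$, and Lemma~\ref{lem:rules}(e) applies.
\end{proof}

\subsection{Saving Dimensions by Permuting Coordinates}\label{sec:perm}

In this subsection, $p$ is not an even integer. We use this assumption only in the following lemma.

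\begin{lemma}[Invertible blocks]\label{lem:block}
For every $B\ge1$, there are $\theta_1,\dots,\theta_B\in\RR\setminus[B]$ such that the matrix $\Phi(t,s)=\phi(s-\theta_t)$, where $t,s\in[B]$, is invertible.
\end{lemma}

\begin{proof}
The function $\phi$ is smooth away from $0$ and has no smooth extension across $0$. Indeed, for odd $p$, its derivative of order $p-1$ jumps at $0$, and for non-integer $p$, its derivative of order $\lfloor p\rfloor$ is unbounded near $0$. The functions $\theta\mapsto\phi(s-\theta)$, $s\in[B]$, are thus singular at different points, so they are linearly independent on $\RR\setminus[B]$. Consequently, the vectors $(\phi(s-\theta))_{s\in[B]}$ with $\theta\notin[B]$ span $\RR^B$. Choose a basis among them.
\end{proof}

Fix $B$ and such a matrix $\Phi$. For $g\ge1$, we call the elements of $S=[g]\times[B]$ \emph{slots}, and we regard them as $g$ blocks of size $B$. For a matrix $W$ with columns indexed by $S$, define
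\[
(TW)\bigl(i,(c,t)\bigr)=\sum_{s\in[B]}\Phi(t,s)\,W\bigl(i,(c,s)\bigr).
\]
The linear map $T$ is invertible. Since it acts on each row and block separately, there is a constant $K$, depending only on $p$ and $B$, such that $|TW|\le K|W|$ and $|T^{-1}W|\le K|W|$. We write $[M_0\mid\dots\mid M_b]$ for matrices placed side by side, and we call them the \emph{layers} of the resulting matrix.

In our main construction, each coordinate $k$ has a fixed label $\vz_k\in\RR^b$, and each row decides which coordinate occupies which slot. This choice controls $b$ layers. Small displacements of the same coordinates control one further layer exactly.

\begin{lemma}[Permutation embedding]\label{lem:perm}
Let $\vz_1,\dots,\vz_N\in\RR^b$, and let $E,W_1,\dots,W_b$ be matrices with the same rows and with columns indexed by $S$. Suppose that for each row $i$, there is an injection $\tau_i\colon S\to[N]$ with
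\[
\bigl(W_1(i,\sigma),\dots,W_b(i,\sigma)\bigr)=\vz_{\tau_i(\sigma)}\qquad\text{for all }\sigma\in S.
\]
Then $M=[E\mid E+TW_1\mid\dots\mid E+TW_b]$ has cost at most $N+p(b+1)g$.
\end{lemma}

\begin{proof}
Index the columns of $M$ by $j=(c,t,l)$, where $(c,t)\in S$ and $0\le l\le b$. Put $F=T^{-1}E$, $W_0=0$, and $z_k^{(0)}=0$. For a large real number $X$, define vectors in $\RR^N$ by
\[
\bigl(x_i^{(k)},\dot x_i^{(k)}\bigr)=
\begin{cases}
\bigl(cX+s,\;F(i,(c,s))\bigr)&\text{if }k=\tau_i(c,s),\\
(0,0)&\text{if }k\notin\tau_i(S),
\end{cases}
\qquad
\bigl(y_j^{(k)},\dot y_j^{(k)}\bigr)=\bigl(cX+\theta_t,\;z_k^{(l)}\bigr).
\]
The vectors $\vx_i$ are coordinate permutations of one another, and all coordinates of $\vy_j$ are equal. Hence $\|\vx_i-\vy_j\|_p$ depends only on $j$. For large $X$, no coordinate of $\vx_i-\vy_j$ is zero. By Lemma~\ref{lem:rules}(d), the matrix
\[
M_X\bigl(i,(c,t,l)\bigr)=\sum_{k=1}^N\phi\bigl(x_i^{(k)}-cX-\theta_t\bigr)\bigl(\dot x_i^{(k)}+z_k^{(l)}\bigr)
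\]
has cost at most $N$.

Fix an entry of $M_X$. The $B$ terms with $k=\tau_i(c,s)$ for some $s\in[B]$ add up to
\[
\sum_{s\in[B]}\Phi(t,s)\,(F+W_l)\bigl(i,(c,s)\bigr)=M\bigl(i,(c,t,l)\bigr).
\]
In every other term, the number $Y=x_i^{(k)}-cX$ does not depend on $t$ and satisfies $|Y|\ge X-B$. Taylor expansion around $Y$ writes $\phi(Y-\theta_t)$ as a polynomial in $\theta_t$ of degree less than $\lfloor p\rfloor$, plus an error $O(|Y|^{p-1-\lfloor p\rfloor})$. The exponent is negative, and the factor $\dot x_i^{(k)}+z_k^{(l)}$ depends on neither $X$ nor $t$. Therefore $M_X-P_X\to M$ as $X\to\infty$, for matrices of the form
\[
P_X\bigl(i,(c,t,l)\bigr)=\sum_{h=0}^{\lfloor p\rfloor-1}\gamma_X(i,c,l,h)\,\theta_t^{\,h}.
\]

The matrix $-P_X$ is a sum of $\lfloor p\rfloor(b+1)g$ matrices of rank at most one, namely one for each triple $(c,l,h)$. If $p=1$, only $h=0$ occurs, and the column factors take values in $\{0,1\}$. By Lemma~\ref{lem:rules}(b), we get $\cost(-P_X)\le p(b+1)g$ in all cases. The claim now follows from Lemma~\ref{lem:rules}(a).
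\end{proof}

Lemma~\ref{lem:perm} requires all rows to draw their labels from one common list, although different rows may need very different labels. We even out the demand by adding a random shift, which we later subtract.

\begin{lemma}[A common list of labels]\label{lem:list}
Fix an integer $b\ge1$ and $0<\delta<1$. Let $S$ be a set of sufficiently large size $r$, and let $Q=\lfloor r^{(1-\delta)/b}\rfloor$. There are $\vz_1,\dots,\vz_N\in\ZZ^b$ with $N\le(1+\delta)r$, and a family $\mathcal U$ of at most $\delta r$ maps $S\to\ZZ^b$, with the following property. For every $w\colon S\to\{-Q,\dots,Q\}^b$, there are $u\in\mathcal U$ and an injection $\tau\colon S\to[N]$ such that $w(\sigma)+u(\sigma)=\vz_{\tau(\sigma)}$ for all $\sigma\in S$.
\end{lemma}

\begin{proof}
Fix a positive integer $\Lambda$ with $(1+2/\Lambda)^b(1+\delta/2)\le1+\delta$. Put
\[
L=\Lambda Q,\qquad Z=\{1-Q,\dots,L+Q\}^b,\qquad\nu=r/L^b\ge\Lambda^{-b}r^\delta.
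\]
Let the list $\vz_1,\dots,\vz_N$ contain each element of $Z$ exactly $\lfloor(1+\delta/2)\nu\rfloor$ times. Since $Z$ has $(L+2Q)^b$ elements, we have $N\le(1+\delta)r$. For large $r$, the set $Z$ has at most $r$ elements.

Fix $w$, and choose $u\colon S\to[L]^b$ uniformly at random. Then $w+u$ takes values in $Z$. The number of times it takes a given value is a sum of independent indicator variables with total mean at most $\nu$. By the Chernoff bound, this number exceeds $(1+\delta/2)\nu$ with probability at most $\exp(-\delta^2\nu/12)$. If no value occurs that often, the injection $\tau$ exists. So, for large $r$, the map $u$ fails for $w$ with probability at most
\[
r\exp(-\delta^2\nu/12)\le\exp(-r^{\delta/2}).
\]
Let $\mathcal U$ consist of $\lfloor\delta r\rfloor$ independent choices of $u$. There are $(2Q+1)^{br}\le r^r$ maps $w$. The probability that all of $\mathcal U$ fails for some $w$ is thus at most $r^r\exp(-\lfloor\delta r\rfloor r^{\delta/2})$, which is less than $1$ for large $r$.
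\end{proof}

Combining the two lemmas, we find that about $r$ coordinates can prescribe $r$ columns exactly and $br$ further columns approximately.

\begin{prop}[One exact layer and $b$ approximate layers]\label{prop:round}
Fix an integer $b\ge1$ and $0<\delta<\frac12$, and let $r$ be sufficiently large in terms of $p$, $b$, and $\delta$. For any matrices $E,G_1,\dots,G_b$ with the same rows and $r$ columns each, there are matrices $G_1',\dots,G_b'$ such that
\[
\max_l|G_l-G_l'|\le r^{-(1-2\delta)/b}\max_l|G_l|
\quad\text{and}\quad
\cost[E\mid E+G_1'\mid\dots\mid E+G_b']\le(1+4\delta)r.
\]
\end{prop}

\begin{proof}
Fix an integer $B\ge p(b+1)/\delta$, which determines $K$. Append fewer than $B$ zero columns to each matrix so that it has $r'=gB$ columns, indexed by $S$. We delete the extra columns at the end. Take $Q$, the list $\vz_1,\dots,\vz_N$, and $\mathcal U$ from Lemma~\ref{lem:list}, applied with $r'$.

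Let $\Gamma=\max_l|G_l|$. After positive scaling of all matrices, we may assume that $\Gamma\in\{0,Q/K\}$. Round the entries of $T^{-1}G_l$ to nearest integers. This gives a matrix $W_l$ with entries in $\{-Q,\dots,Q\}$, and we put $G_l'=TW_l$. If $\Gamma=0$, there is no error. Otherwise, for large $r$,
\[
|G_l-G_l'|\le\frac K2=\frac{K^2}{2Q}\,\Gamma\le r^{-(1-2\delta)/b}\,\Gamma.
\]

For each row $i$, apply Lemma~\ref{lem:list} to the map $\sigma\mapsto(W_1(i,\sigma),\dots,W_b(i,\sigma))$. Let $u_i\in\mathcal U$ be the resulting shift, and let $U_l(i,\sigma)$ be the $l$th coordinate of $u_i(\sigma)$. Lemma~\ref{lem:perm} gives
\[
\cost[E\mid E+T(W_1+U_1)\mid\dots\mid E+T(W_b+U_b)]\le N+p(b+1)g\le(1+2\delta)r'.
\]
The matrix $-[0\mid TU_1\mid\dots\mid TU_b]$ has at most $\delta r'$ distinct rows. It is therefore a sum of at most $\delta r'$ matrices $(x_iy_j)$ with $x_i\in\{0,1\}$, and it costs at most $\delta r'$. Adding the two matrices removes the shifts. The total cost is at most $(1+3\delta)r'\le(1+4\delta)r$ for large $r$.
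\end{proof}

To finish, we apply Proposition~\ref{prop:round} several times. Each round settles one new layer exactly and refines the same $b$ approximate layers.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
By Theorem~\ref{thm:all}, we may assume that $\lambda+\varepsilon<1$. Put
\[
h=\lceil4/\varepsilon\rceil,\qquad q=\lceil\lambda h\rceil+1,\qquad b=h-q,\qquad\delta=\frac1{4h^2},\qquad r=\lceil\mu/h\rceil.
\]
Then $q\le(\lambda+\varepsilon/2)h<h$, so $1\le b<h$. Since $b$ has only finitely many possible values for given $\varepsilon$, Proposition~\ref{prop:round} applies once $\mu$ is large in terms of $p$ and $\varepsilon$.

Let $\omega=\lambda/(1-\lambda)$, so that $m=\mu^\omega$. We have $q/b\ge(\lambda h+1)/((1-\lambda)h)\ge\omega+1/h$ and $q/b\le h$. Hence
\begin{equation}\label{eq:exponent}
\omega+\frac1{2h}\le(1-2\delta)\frac qb\le h.
\end{equation}

Let $M\in\{R,R^{\mathsf T}\}$ have $\mu$ columns. Append zero columns and split the result into $h$ layers of $r$ columns each:
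\[
[E_1\mid\dots\mid E_q\mid M_1\mid\dots\mid M_b].
\]
Define the initial residuals $G_{l,0}=M_l-(E_1+\dots+E_q)$ for $l\in[b]$. They satisfy $|G_{l,0}|\le hm$.

In round $k=1,\dots,q$, apply Proposition~\ref{prop:round} to $E_k,G_{1,k-1},\dots,G_{b,k-1}$. Denote its output by $G'_{1,k},\dots,G'_{b,k}$, and put $G_{l,k}=G_{l,k-1}-G'_{l,k}$. In the matrix $[E_k\mid E_k+G'_{1,k}\mid\dots\mid E_k+G'_{b,k}]$, insert zero layers at the positions of the other $E_{k'}$. By Lemma~\ref{lem:rules}(c), the result costs at most $(1+4\delta)r+1$. The sum of these $q$ matrices is
\[
M'=[E_1\mid\dots\mid E_q\mid M_1-G_{1,q}\mid\dots\mid M_b-G_{b,q}].
\]
By \eqref{eq:exponent} and $r\ge\mu/h$, the remaining error satisfies
\[
\max_l|G_{l,q}|\le hm\,r^{-(1-2\delta)q/b}\le h^{h+1}m\,\mu^{-\omega-1/(2h)}=h^{h+1}\mu^{-1/(2h)},
\]
which is less than $\frac12$ for large $\mu$. Moreover, for large $\mu$,
\[
\cost(M')+1\le q\bigl((1+h^{-2})r+1\bigr)+1\le(\lambda+\varepsilon/2)(1+h^{-2})\mu+3h+1\le(\lambda+\varepsilon)\mu,
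\]
because $h^{-2}\le\varepsilon/4$. Delete the appended columns, transpose if necessary, and apply Lemma~\ref{lem:rules}(e).
\end{proof}

\subsection{Required Dimensionality for Integer $p$ and $p=\infty$}\label{sec:lower}

The factor $\lambda$ also appears when we count the profiles that a given dimension can accommodate.

\begin{thm}[Lower bounds under $p$-norms]\label{thm:lower}
Let $p$ be a positive integer or $\infty$. Put $\lambda_p=\lambda$ if $p$ is odd, and $\lambda_p=1$ if $p$ is even or infinite. There is a constant $C_p$ such that, for all $n$ and $m$,
\[
D_p(n,m)\ge\Bigl(\lambda_p-\frac{C_p}{\log m}\Bigr)\frac{nm}{n+m}.
\]
\end{thm}

\begin{proof}
We use Warren's theorem \cite{Warren}: if $N\ge\nu$, then $N$ real polynomials of degree at most $\Delta\ge1$ in $\nu$ variables attain at most $(4e\Delta N/\nu)^\nu$ sign vectors in $\{+,-\}^N$.

Let $d=D_p(n,m)$, so that $d\le\mu$ by Theorem~\ref{thm:all}. Put $\nu=d(n+m)$ and $x=\nu/(nm)\le2$. A placement of all voters and alternatives is a point of $\RR^\nu$. Each strict profile is realized on a nonempty open set of placements, so we may discard finitely many hyperplanes. We split the remaining placements into $\Pi$ pieces, on each of which all distance comparisons are given by polynomials of degree at most $\Delta$. Here $\Delta=p$ for finite $p$, and $\Delta=1$ for $p=\infty$.

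\emph{Case 1: $p$ even.} Each $\|\vv_i-\va_j\|_p^p$ is a polynomial, so $\Pi=1$.

\emph{Case 2: $p$ odd.} A piece is specified by the signs of all differences $v_i^{(k)}-a_j^{(k)}$, which we may assume to be nonzero. For fixed $k$, take the smaller of the two sets of voters and alternatives. The signs are determined by the order of its $\mu$ coordinates and, for each point of the other set, by which of the $\mu+1$ resulting intervals contains its coordinate. This leaves at most $\mu!\,(\mu+1)^{\max\{n,m\}}\le(2\mu)^{n+m}$ possibilities. Hence $\Pi\le(2\mu)^\nu$.

\emph{Case 3: $p=\infty$.} We may assume that for all $i,j$, a unique $\kappa(i,j)\in\{\pm\ve_1,\dots,\pm\ve_d\}$ satisfies $\|\vv_i-\va_j\|_\infty=\langle\kappa(i,j),\vv_i-\va_j\rangle$. A piece is specified by $\kappa$. Associate with it the linear form $\sum_{i,j}\langle\kappa(i,j),\vv_i-\va_j\rangle$ on $\RR^\nu$. On its own piece, this form is strictly larger than the form of any other piece, so different pieces have different forms. A form is determined by the multisets of symbols in the $n$ rows and the $m$ columns of $\kappa$. There are at most $2^{m+2d}\le8^m$ multisets for a row, and at most $2^{n+2d}\le8^n$ for a column. Hence $\Pi\le64^{nm}$.

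On each piece, the profile is determined by the signs of $n\binom m2$ polynomials. Add constant polynomials to reach $N=nm^2\ge\nu$. Since all $(m!)^n$ strict profiles occur, Warren's theorem gives
\[
(m/e)^{nm}\le(m!)^n\le\Pi\,(4e\Delta m/x)^\nu.
\]
Take logarithms, divide by $nm$, and use $x\log(4e\Delta/x)\le4\Delta$ to obtain
\[
\log m\le x\log m+\frac{\log\Pi}{nm}+4\Delta+1.
\]
The term $(\log\Pi)/(nm)$ is at most $\log64$ in Cases~1 and~3, and at most $x\log\mu+\log4$ in Case~2. Solving for $x$ proves the claim with $C_p=4\Delta+6$.
\end{proof}

\begin{cor}[Asymptotics of the required dimension]\label{cor:main}
For fixed $p$, the following statements hold.
\begin{enumerate}
\item[(a)] If $p$ is odd, $\mu\to\infty$, and $n/m$ tends to $0$ or $\infty$, then $D_p(n,m)=(\lambda+o(1))\mu$.
\item[(b)] If $p$ is finite and not an even integer, then $D_p(m)\le(\frac12+o(1))m$, with equality for odd $p$.
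\item[(c)] If $p\ge4$ is even, then $D_p(m)=m-\Theta(m/\log m)$. Moreover, $D_\infty(m)\ge m-O(m/\log m)$.
\item[(d)] If $p$ is an integer or $\infty$, and $m$ is large enough in terms of $n$ and $p$, then $D_p(n,m)=n$.
\end{enumerate}
\end{cor}

\begin{proof}
In (a), we have $nm/(n+m)=(1-o(1))\mu$, so Theorems~\ref{thm:upper}(ii) and~\ref{thm:lower} match. For (b) and (c), note that $D_p(n,m)$ is nondecreasing in $n$, and let $n\to\infty$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}. For (d), fix $n$ and let $m\to\infty$. The bound in Theorem~\ref{thm:lower} tends to $n$, while $D_p(n,m)$ is an integer that is at most $n$.
\end{proof}

For example, under the Manhattan norm, $n$ voters ranking $n^2$ alternatives need $(\frac23+o(1))n$ dimensions in the worst case.

\section{Rank-Preserving Embeddings into $\RR^3$ under Typical Norms}\label{sec:three}

One might expect a lower bound like Theorem~\ref{thm:lower} to hold for every norm. We show that it does not. The norms on $\RR^d$ form a complete metric space under the distance $\sup_{\vx\ne0}\bigl|\log(\|\vx\|/\|\vx\|')\bigr|$. A property is \emph{typical} if it holds on a dense $G_\delta$ subset of this space.

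\begin{thm}[Rank embeddability under typical norms]\label{thm:three}
For $d\ge3$, a typical norm on $\RR^d$ has the property that every strict profile, of any size, rank-embeds into $(\RR^d,\|\cdot\|)$. No norm on $\RR^2$ has this property.
\end{thm}

The proof uses the fact that a paraboloid is a sum of two parabolas. Unit balls of this shape go back to Valtr's work on unit distances \cite{Valtr}, and Nasz\'odi and Taschuk \cite{NT} constructed a convex body in $\RR^3$ whose homothets have infinite VC dimension. For distance problems in typical norms, see \cite{ABS}.

\begin{proof}
Let $d\ge3$. There are countably many strict profiles, and each rank-embeds under an open set of norms. By Baire's theorem, it suffices to show that each of these sets is dense.

Fix a profile and a norm with unit ball $K$. Using a unit vector and a supporting functional at it, choose linear coordinates such that $\ve_d\in K\subseteq\{\vx:|x^{(d)}|\le1\}$. For small $\delta>0$, put
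\[
\vv_i=\delta i\,\ve_1+(1+\delta-\delta^3i^2)\ve_d,\qquad\va_j=-\delta j\,\ve_2+\delta^3j^2\ve_d,\qquad\vq_{ij}=\vv_i-\va_j.
\]
The functional $f_{ij}(\vx)=x^{(d)}+2\delta^2(ix^{(1)}+jx^{(2)})$ satisfies
\[
f_{ij}(\vq_{kl})=1+\delta+\delta^3\bigl(i^2+j^2-(k-i)^2-(l-j)^2\bigr).
\]
It is at most $1+O(\delta^2)$ on $K$, and it is negative at each $-\vq_{kl}$. Thus, for small $\delta$, the value $f_{ij}(\vq_{ij})$ exceeds the maximum of $f_{ij}$ over $K$ and all other points $\pm\vq_{kl}$.

These finitely many strict inequalities persist when each $\vq_{kl}$ is replaced by $\vq_{kl}'=\vq_{kl}/(1+\eta\,\rk_kl)$, for small $\eta>0$. Hence every $\vq'_{ij}$ lies on the boundary of the convex hull $K'$ of $K$ and all $\pm\vq'_{kl}$. The norm with unit ball $K'$ satisfies $\|\vv_i-\va_j\|'=1+\eta\,\rk_ij$, so the profile rank-embeds under it. Since $K\subseteq K'\subseteq(1+O(\delta))K$, density follows.

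For $d=2$, take five alternatives and, for each pair of them, a voter who ranks this pair above the other three. Given an embedding, join every voter to its top two alternatives by segments. This defines a continuous map from the complete graph on five vertices to the plane. By the van Kampen--Flores theorem \cite{Matousek}, any such map sends two vertex-disjoint edges to intersecting curves. Hence two segments $[\vv,\va]$ and $[\vv',\va']$ meet, where $\|\vv-\va\|<\|\vv-\va'\|$ and $\|\vv'-\va'\|<\|\vv'-\va\|$. Applying the triangle inequality through a common point gives $\|\vv-\va'\|+\|\vv'-\va\|\le\|\vv-\va\|+\|\vv'-\va'\|$, a contradiction.
\end{proof}

\section{Discussion and Conclusion}

We asked how the norm of a spatial model affects the dimension that is needed to represent all profiles of a given size.

\medskip\noindent\textbf{Theoretical Results and Implications.}\quad
By Theorem~\ref{thm:all}, the bound $\min\{n,m-1\}$ holds for every norm. For strict profiles, its tightness depends on the norm. The term $m-1$ is exact for the Euclidean norm, but Theorem~\ref{thm:upper}(i) improves it for every other finite $p$ once $m\ge39$, and the Manhattan norm needs asymptotically half as many dimensions. The term $n$ is exact for integer $p$ and $p=\infty$ when there are enough alternatives. For odd $p$ and large $n$, however, polynomially many alternatives are not enough. Under a typical norm, three dimensions suffice.

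\medskip\noindent\textbf{Limitations and Future Work.}\quad
Theorem~\ref{thm:upper} uses strictness in an essential way, because its constructions only approximate the rank matrix. They also use coordinates of very different magnitudes, and we have not estimated $\mu_0$. We therefore make no claim about their numerical usefulness.

Several quantitative questions remain. For odd $p$ and comparable $n$ and $m$, our upper and lower bounds differ by a factor of up to $2+o(1)$. For $p=\infty$, we do not know whether $m-D_\infty(m)$ is unbounded. For non-integer $p$, we prove no lower bound, since the distance comparisons are not piecewise polynomial. We expect the same behavior as for odd $p$.

\begin{conjecture}[Half-Dimension Conjecture]
For every fixed non-integer $p>1$, we have $D_p(m)=(\frac12+o(1))m$.
\end{conjecture}

\end{document}
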